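# Computing with One Layer Fewer: An Exponential Depth Hierarchy for Neural Networks with Boolean Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward neural network can trade size (number of elements) for depth. Siu, Roychowdhury and Kailath showed that for the parity function an additional layer gives a polynomial saving. We show that, at every depth, there are Boolean functions for which the saving is exponential. For each fixed $d\ge1$, some function of $n$ variables is computed by a depth-$(d+2)$ threshold circuit with $s=O(\log n)$ gates and polynomial weights, while every depth-$(d+1)$ network of threshold or ReLU elements with arbitrary real weights needs size $2^{\Omega(s)}=n^{\Omega(1)}$. For $d\ge2$ this gap is optimal up to the constant in the exponent. We also show that smooth elements cannot make up for the missing layer. We give an explicit function with a depth-$(d+2)$ threshold circuit of polylogarithmic size, and an input distribution on which depth-$(d+1)$ networks of size $n^{1/(2d)-\epsilon}$ do essentially no better than guessing. This holds for piecewise polynomial elements with arbitrary weights, and for sigmoidal, Gaussian and similar elements with polynomial weights and inverse polynomial separation. The exponent $1/(2d)$ is tight for this distribution.

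# 1 Introduction

The depth of a neural network measures its parallel time, and its size measures its hardware. A basic question is how much size one layer can be worth. Siu, Roychowdhury and Kailath [16] obtained the first almost tight answer beyond depth two. With polynomially bounded weights, parity needs about $n^{1/d}$ elements in depth $d+1$, whether the elements are threshold gates or sigmoids. Removing a layer from a parity circuit therefore raises its size to a fixed power. To our knowledge, no superpolynomial cost was known for removing one layer from a threshold circuit of large constant depth.

We prove that the cost can be exponential at every depth, and that it remains superpolynomial when the shallower network uses sigmoidal or other continuous elements.

Our functions are suggested by the telescoping circuit for parity in [16]. That circuit finds the digits of the Hamming weight of its input, one group per layer, and subtracts them. We supply these digits as hints: the digits that layer $t$ would have to find are encoded in the outputs of a few gates of level $t$. Those gates depend on hints of their own. A circuit deep enough to evaluate all the hints needs very few gates. The work lies in showing that a hint is useless until the layer *after* the one in which it can be evaluated, however the network weights the individual input bits.

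## 1.1 Background, Related Work and Definitions

Depths two and three of threshold circuits are exponentially separated when the weights are polynomially bounded [4]. For monotone threshold circuits there is a hierarchy at all depths [5]. For general circuits of larger depth, the known tradeoffs for parity are polynomial [16, 6]. In the average case, parity needs about $n^{1/(2d)}$ elements in depth $d+1$, both for threshold gates [2] and for sigmoids with polynomial weights and inverse polynomial separation [9].

More is known for real inputs. Telgarsky [17] separated widely different depths. The closest earlier result is due to Safran [15], who separated all adjacent depths of ReLU networks on $\mathbf R^m$, with width $O(m^4)$ against $\Omega(2^m/m)$. His proof places many tiny copies of a hard function so that the first layer is affine on most of them. We also eliminate one layer at a time, as do [6] and [15]. The Boolean cube, however, has no tiny neighborhoods, and the lower bound must hold against networks that weight every bit differently. On Boolean inputs, Krishnan and Mossel [8] proved a tradeoff for the exact computation of a real-valued function, which does not separate fixed depths.

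As in [16], our lower bounds are sublinear in $n$. They do not separate the classes of *polynomial-size* threshold circuits of different depths, a problem that faces known barriers (see [18]).

Section 2 treats threshold circuits and, with no extra effort, all piecewise linear elements. Section 3 treats general continuous elements. We first define the models and the functions.

Inputs lie in $\{0,1\}^n$. We write $|X|$ for the number of ones in $X$, and $[P]$ for the truth value of $P$. The integer $d\ge1$ and a finite set $\Gamma$ of activation functions are fixed. Implied constants may depend on them and on any other fixed parameters.

**Definition 1** A *network of depth $d+1$* has $d$ layers of hidden elements and one output element. A hidden element computes $\gamma(F)$, where $\gamma\in\Gamma$ and the *argument* $F$ is an affine combination of the inputs and the outputs of earlier layers. The output element forms such a combination $C(X)$ and answers $[C(X)\ge0]$. The *size* is the number of elements. In a *threshold circuit*, every $\gamma(u)$ is $[u\ge0]$. □

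**Definition 2** A network is *piecewise polynomial* (respectively, *piecewise linear*) if every $\gamma\in\Gamma$ is so, with finitely many pieces. Continuity is not required, and the weights are arbitrary reals. The network is *correct* for $f$ at $X$ if it answers $f(X)$. □

**Definition 3** A function $\gamma$ is *regular* if it is Lipschitz and, for every $\epsilon>0$, there is an $r$ with the following property. For all small $\delta>0$, some piecewise polynomial function of degree $r$, with at most $\delta^{-\epsilon}$ pieces, is within $\delta$ of $\gamma$ on $[-1/\delta,1/\delta]$.

A *regular network* has regular activations, and weights and biases of magnitude at most $n^c$, for an arbitrary fixed $c>0$. It is *correct* at $X$ if it answers $f(X)$ and $|C(X)|\ge n^{-c}$. □

**Remark 1** These conventions on weights and separation follow [10, 16]. A Lipschitz function is regular if, outside a finite set, it is smooth and $|\gamma^{(j)}(u)|\le C_j(1+|u|)^{1-j}$ for all $j\ge2$. To see this, cut $[-1/\delta,1/\delta]$ at the exceptional points and at the points $\pm((1+h)^i-1)$, $i\ge0$. There are $O(h^{-1}\log(1/\delta))$ pieces. On each, a Taylor polynomial of degree $r$ has error $O(h^{r+1}/\delta)$, so $h=\Theta(\delta^{2/(r+1)})$ suffices. Thus the sigmoid, arctan, $e^{-u^2}$, ReLU, softplus, GELU and SiLU are all regular. □

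**Definition 4** A *counting circuit* has a set $V$ of gates with levels $h(v)\in\{1,\dots,d+2\}$. Only the output gate $o$ has level $d+2$. Each gate $v$ owns a separate block $X_v$ of $N$ input variables and computes
$$z_v=\Big[\,|X_v|\ \ge\ k_v+\sum_{t<h(v)}\theta_{v,t}\,\Big].$$
The *hint* $\theta_{v,t}$ is an affine function, with nonnegative integer coefficients, of the outputs of the gates of level $t$. We take $k_o=1$, and $k_v=k$ for all other gates. This is a threshold circuit of depth $d+2$. □

**Definition 5** The *planted distribution* of a counting circuit is obtained as follows. Independently for each gate $v$, choose a uniform *seed* $y_v\in\{0,1\}^{k_v}$ and an independent uniform ordering of the block $X_v$. Evaluate all hints with $z_v=\mathrm{AND}(y_v)$. In its chosen order, fill $X_v$ with a *run* of $\theta_{v,1}$ ones, then a run of $\theta_{v,2}$ ones, and so on up to $\theta_{v,h(v)-1}$. Then write $y_v$, and fill the rest with zeros. We always take $N$ large enough for this to fit. □

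By induction on the level, gate $v$ does output $\mathrm{AND}(y_v)$ on a planted input. In particular, the circuit outputs the uniform bit $y_o$.

# 2 Results for Threshold Circuits

We begin with a standard simulation, which limits how large the gap between two depths can be.

**Theorem 1** A function computed by a threshold circuit with $s$ gates is computed by a depth-3 threshold circuit with at most $2^{s+1}$ gates.

*Proof.* Order the gates topologically, with the output last. The first layer has a copy of gate $i$ for each assignment of values to gates $1,\dots,i-1$. For each string of $s$ values ending in 1, an AND gate checks that the corresponding copies produce these values. An OR gate collects the results. □

The main result of this section shows that an exponential cost can already be forced by removing one layer.

**Theorem 2** Fix $d\ge1$. For all large $s$ there are a Boolean function $f$ of $n=2^{\Theta(s)}$ variables and an input distribution such that:

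(a) $f$ is computed by a depth-$(d+2)$ threshold circuit with at most $s$ gates and integer weights of magnitude at most $n$;

(b) every piecewise linear network of depth $d+1$ that is correct for $f$ with probability at least $0.51$ has size $\Omega\big(2^{s/(18\cdot3^d)}\big)$. □

Hence for every $d\ge2$, converting threshold circuits with $s$ gates from depth $d+2$ to depth $d+1$ costs $2^{\Theta(s)}$ gates in the worst case.

We prove the lower bound in a stronger model. A *query of degree $r$* is a test $[p(X)\ge0]$, where $p$ is a real polynomial of degree at most $r$. A *procedure of width $S$* asks at most $S$ queries in each of the rounds $1,\dots,d$. In round $d+1$ it asks one query and outputs the answer. The queries of each round may depend arbitrarily on the answers of earlier rounds.

**Lemma 1** A piecewise polynomial network of depth $d+1$ and size $S$ is simulated by a procedure of width $O(S)$ and degree $O(1)$. The degree is 1 if the network is piecewise linear.

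*Proof.* Let $r_0\ge1$ bound the degrees of the pieces. Suppose we know which piece is used by every element in layers $1,\dots,t-1$. Then each argument $F$ in layer $t$ equals a known polynomial of degree at most $r_0^{t-1}$. Asking $[F-b\ge0]$ and $[b-F\ge0]$ for every breakpoint $b$ identifies the pieces used in layer $t$. The output element needs one query. □

We analyze a procedure by revealing the planted input in stages. For $0\le t\le d+1$, let $X^{(t)}$ be obtained from $X$ by erasing everything after the first $t$ runs in each block of level greater than $t$. Let $\mathcal F_t$ consist of:

- the seeds and orderings of all gates of level at most $t$;
- for every other gate, the part of its ordering occupied by the first $t$ runs.

Then $\mathcal F_t$ determines $X^{(t)}$ and all earlier stages. Given $\mathcal F_t$, the remaining seeds and the remaining parts of the orderings are independent and uniform. For a fixed degree $r$, put
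$$\eta_t=\max\ \Pr\big[Q(X)\ne Q(X^{(t)})\ \big|\ \mathcal F_{t-1}\big],$$
where the maximum is over all values of $\mathcal F_{t-1}$ and all queries $Q$ of degree $r$.

**Lemma 2** On the planted distribution, a procedure of width $S$ and degree $r$ agrees with the counting circuit with probability at most
$$\tfrac12+S(\eta_1+\dots+\eta_d)+\eta_{d+1}.$$

*Proof.* Consider a modified execution in which the queries of round $t$ are answered at $X^{(t)}$. By induction, its round-$t$ queries are determined by $\mathcal F_{t-1}$. Its output is determined by $\mathcal F_{d+1}$, so it equals $y_o$ with probability exactly $1/2$.

In the first round $t$ in which the true and modified executions differ, they ask the same queries, and one of these has $Q(X)\ne Q(X^{(t)})$. Take a union bound over the queries of the modified execution. □

To use only $O(\log n)$ gates, all gates above level $t$ must draw their hints from the same few gates of level $t$. A query could then try to cancel the hints of different blocks against each other, or against the seeds. The next lemma provides hints for which this is impossible. Its second half uses decoupling as in [3] and an observation of Odlyzko [12].

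**Lemma 3** Let $m,\beta,\Delta$ be positive integers, and put
$$m'=2m+10\beta,\qquad K=16\Delta,\qquad W=76\,mm'\,9^{m'}K^2 .$$
There is an $m\times m'$ matrix $H$ with entries in $\{1,\dots,W\}$ that has the following property. Let $a,b$ be independent and uniform in $\{0,1\}^{m'}$, and let $z$ be their bitwise AND. For every affine function $L$ and every $\mu\in\mathbf R^m$ with $\|\mu\|_\infty\ge1/2$,
$$\Pr\big[\,|L(a,b)+\mu^THz|\le2\Delta\,\big]\le2^{-\beta}.$$

*Proof.* We first find $H$ such that:

(∗) whenever $\|\mu\|_\infty=1$, the vectors $\zeta\in\{-1,0,1\}^{m'}$ with $|\mu^TH\zeta|\le K$ span a space of dimension less than $2m$.

Choose the entries of $H$ independently and uniformly. Round the coordinates of $\mu$ toward zero to multiples of $1/(mm'W)$. This preserves $\|\mu\|_\infty=1$ and changes $\mu^TH\zeta$ by at most 1. There are at most $(3mm'W)^m$ rounded vectors.

Fix a rounded $\mu$ and $2m$ linearly independent vectors $\zeta$. Choose $v$ with $|\mu_v|=1$, and condition on all rows except $H_v$. The inequality $|\mu^TH\zeta|\le K+1$ leaves at most $5K$ values for the integer $H_v\zeta$. By linear independence, each list of $2m$ such values has probability at most $W^{-2m}$. So (∗) fails with probability at most
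$$(3mm'W)^m\,3^{2mm'}\,(5K/W)^{2m}=(75/76)^m<1.$$

Now fix $H$ satisfying (∗). After dividing by $\|\mu\|_\infty$, it suffices to take $\|\mu\|_\infty=1$ and bound the probability $\rho$ that $|L+\mu^THz|\le K/4$.

Let $a',b'$ be independent copies of $a,b$. By two applications of Cauchy–Schwarz, this inequality holds at all four pairs $(a,b),(a',b),(a,b'),(a',b')$ with probability at least $\rho^4$. The alternating sum over these pairs eliminates $L$ and gives $|\mu^TH\zeta|\le K$, where
$$\zeta_j=(a_j-a'_j)(b_j-b'_j).$$
The $\zeta_j$ are independent, and none takes any value with probability above $3/4$. On the subspace in (∗), some $2m$ coordinates determine the rest. Hence $\rho^4\le(3/4)^{10\beta}\le16^{-\beta}$. □

We also use the Kolmogorov–Rogozin inequality [14] in the following form. *If a real random variable lies in each closed interval of length $h$ with probability at most $1-\alpha$, then a sum of $T$ independent copies lies in each such interval with probability at most $C_0/\sqrt{\alpha T}$, where $C_0$ is an absolute constant.*

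**Proof of Theorem 2.** Put $\beta=\lfloor s/(18\cdot3^d)\rfloor$ and $\eta=2^{-\beta}$.

*The circuit.* We build a counting circuit with $k=2$ from the top down. Start with the output gate and $\Delta_{d+1}=1$. For $t=d+1,\dots,1$, let $U_t$ be the set of gates of level greater than $t$. Apply Lemma 3 with $m=|U_t|$ and $\Delta=\Delta_t$, obtaining $m',W,H$. Create $m'$ gates of level $t$, with output vector $z$, and set
$$R_t=mm'W,\qquad T_t=\lceil4C_0^2R_t^5\eta^{-3}\rceil,$$
$$\theta_{v,t}=T_t+(Hz)_v\quad(v\in U_t),\qquad \Delta_{t-1}=\Delta_t+mT_t+R_t+2m'.$$
Thus $\Delta_t$ bounds the total number of positions, in the blocks of $U_t$, that are occupied by seeds or by runs after the $t$-th. Finally put $N=2^\beta\Delta_0^2$.

Each step replaces the number $m$ of gates by $3m+10\beta$, so
$$|V|=3^{d+1}(1+5\beta)-5\beta\le18\cdot3^d\beta\le s.$$
There are only $d+1$ steps, so all parameters are $2^{O(\beta)}$ and $n=N|V|=2^{\Theta(s)}$. All weights are at most $N$. This proves (a).

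For (b) we use the planted distribution. We show that $\eta_t\le4\eta$ for queries of degree 1. Lemmas 1 and 2 then give size $\Omega(2^\beta)$.

*Reduction to a small-ball estimate.* Fix $\mathcal F_{t-1}$, the orderings of the gates of level $t$, and a query $[\ell(X)\ge0]$. Drop the subscript $t$ from $U,\Delta,R,T$.

In the blocks of $U$, the positions of the remaining runs and seeds are drawn without replacement from at least $N/2$ unused positions. Draw them with replacement instead, and compute $\ell(X)$ and $\ell(X^{(t)})$ by adding the corresponding coefficients with multiplicity. Given the seeds, a repetition has probability at most $\Delta_0^2/N=\eta$. Conditioned on no repetition, the distribution is the true one. So this change costs at most $\eta$.

For $v\in U$, let $w_v$ be the coefficient in $\ell$ of a random unused position of $X_v$. Let $\lambda\ge0$ be the least number such that
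$$\Pr[\,|w_v|>\lambda\,]\le\eta/\Delta\quad\text{for all }v\in U.$$
Except with probability $\eta$, we have $|\ell(X)-\ell(X^{(t)})|\le\Delta\lambda$. If $\lambda=0$ we are done. Otherwise rescale $\ell$ so that $\lambda=1$. By minimality, some $v_0\in U$ satisfies
$$\Pr[\,|w_{v_0}|\ge1\,]>\eta/\Delta. \tag{1}$$
It remains to prove
$$\Pr[\,|\ell(X^{(t)})|\le\Delta\,]\le2\eta. \tag{2}$$
Let $\mu_v$ be a median of $w_v$, and note that $R\ge\max(\Delta,2)$.

*Case 1: some $v$ has $\Pr[\,|w_v-\mu_v|>1/R\,]>\eta/R$.* Every closed interval of length $1/R$ then contains $w_v$ with probability at most $1-\eta/R$. Indeed, an interval containing $\mu_v$ lies within distance $1/R$ of it, and any other interval has probability at most $1/2$.

The first $T$ draws of run $t$ in block $v$ are independent of all other terms of $\ell(X^{(t)})$. Cover $[-\Delta,\Delta]$ by at most $2R^2$ intervals of length $1/R$. By the Kolmogorov–Rogozin inequality, the probability in (2) is at most
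$$2R^2C_0\sqrt{R/(\eta T)}\le\eta.$$

*Case 2: every $v$ has $\Pr[\,|w_v-\mu_v|>1/R\,]\le\eta/R$.* Together with (1), this gives $|\mu_{v_0}|\ge1-1/R\ge1/2$.

After their first $T$ draws, the $t$-th runs contain at most $R$ further draws in total. Except with probability $\eta$, each of these is within $1/R$ of the median of its block. In that event $\ell(X^{(t)})$ is within 1 of
$$L(a,b)+\mu^THz.$$
Here $a$ and $b$ list the first and second bits of the seeds of level $t$. The function $L$ is affine, and its constant term includes the first $T$ draws of each $t$-th run. These draws are independent of $a,b$, so we may condition on them. Since $\Delta+1\le2\Delta$, Lemma 3 gives (2). □

**Remark 2** The function $f$ depends only on its at most $s$ block sums. A network on these sums is also a network on the cube, with the same depth and size. Moreover, a threshold gate with an integer argument is a difference of two ReLUs. So Theorem 2 also separates adjacent depths of ReLU networks on $[0,1]^s$, with size $O(s)$ against $2^{\Omega(s)}$, for classification under a finitely supported distribution. In these units, the gap in [15] is $s$ against $2^{\Omega(s^{1/4})}$. □

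# 3 Results for $\gamma$-Networks

Smooth elements can approximate products of their inputs, and they are known to save elements over threshold gates for some functions [10]. It is therefore natural to ask whether they can replace a layer. The rational approximation method of [16] does not decide this. A constant-depth threshold circuit with polynomial weights and polylogarithmic size already has a rational approximation of polylogarithmic degree, so a degree argument gives almost nothing for such a function.

**Theorem 3** Fix $d\ge1$. For all large $n$ there are an explicit Boolean function $f_n$ of $n$ variables and an explicit input distribution such that:

(a) $f_n$ is computed by a read-once threshold formula of depth $d+2$, with $O(\log^{4d+4}n)$ gates and integer weights of magnitude at most $n$;

(b) for every fixed $\epsilon>0$, every piecewise polynomial or regular network of depth $d+1$ and size at most $n^{1/(2d)-\epsilon}$ is correct for $f_n$ with probability at most $1/2+o(1)$;

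(c) some threshold circuit of depth $d+1$, with size $O(n^{1/(2d)})$ and polynomial weights, is correct for $f_n$ with probability at least $0.99$. □

We need three lemmas. The first reduces regular networks to procedures of constant degree. Piecewise Taylor approximation of sigmoids is used for a similar purpose in [9].

**Lemma 4** Fix $\epsilon>0$, and let $n$ be large. For every regular network of depth $d+1$ and size $S\le n$, some procedure of width $Sn^\epsilon$ and degree $O(1)$ is correct wherever the network is correct.

*Proof.* The depth is constant, the activations are Lipschitz, and the fan-ins and weights are polynomial. So there is a constant $c'$ with two properties. All arguments have magnitude at most $n^{c'}$. Also, adding an error of at most $\delta$ to the output of each hidden element changes every argument, and $C(X)$, by at most $n^{c'}\delta$.

Take $\delta=n^{-c-c'-1}$. By Definition 3, each activation has a $\delta$-approximation of constant degree with at most $n^\epsilon/2$ pieces. Substitute these approximations. By induction on the layers, all arguments stay in $[-1/\delta,1/\delta]$, and $C(X)$ changes by less than $n^{-c}$. Now apply the proof of Lemma 1. □

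The second lemma says that a query rarely changes along a random increasing chain. A variable is *pivotal* at a point if flipping it changes the function. We use Kane's theorem [7]: *for fixed $r$, a query of degree $r$ on $m$ variables has on average at most $\sqrt m\,\log^{O(1)}(m+2)$ pivotal variables at a uniformly random point.* The grouping of variables below follows Peres [13].

**Lemma 5** Fix $r$. Let $M\ge4$ and $1\le\Delta\le M$, and let $Q$ be a query of degree $r$ on at least $4M$ variables. Order the variables uniformly at random, and let $A_i$ be the point with ones in the first $i$ positions. Then
$$\sum_{i=0}^{2M-1}\Pr[\,Q(A_i)\ne Q(A_{i+\Delta})\,]\le\sqrt{M\Delta}\,\log^{O(1)}M.$$

*Proof.* Put $m=\lceil2M/\Delta\rceil$ and fix $0\le i_0<\Delta$. Then $i_0+m\Delta\le4M$. Condition on $A_{i_0}$ and on the unordered collection of the next $m$ groups of $\Delta$ positions. Identify the variables within each group, and set the others as in $A_{i_0}$. This turns $Q$ into a query $g$ of degree $r$ on $m$ variables.

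The groups arrive in uniformly random order. So the terms with $i\equiv i_0\pmod\Delta$ sum to at most the expected number of changes of $g$ along a random maximal chain. Give the $m$ variables independent uniform arrival times in $[0,1]$. This shows that the expected number of changes is $\int_0^1I_p\,dp$, where $I_p$ is the expected number of pivotal variables when each bit is 1 with probability $p$.

For $p\le1/2$, generate such a point as follows. Keep each variable with probability $2p$, set the others to 0, and choose the kept ones uniformly. Whether a variable is pivotal is independent of whether it is kept. Kane's theorem and Jensen's inequality give
$$2p\,I_p\le\Lambda\sqrt{2pm},\qquad \Lambda=\log^{O(1)}M.$$
The case $p\ge1/2$ is symmetric, so the integral is at most $2\Lambda\sqrt m$. Sum over the $\Delta$ values of $i_0$ and use $m\le3M/\Delta$. □

A query that sees the seeds might still place its few changes exactly where the hint points. The third lemma rules this out. It combines the small spectral norm of comparison with the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [1]; see also [5, 19].

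**Lemma 6** Fix $r$, and let $k>r$. Let $y$ consist of independent uniform strings $y_{b,j}\in\{0,1\}^k$ for $0\le b<B$ and $1\le j\le q$. Put
$$\phi(y)=\sum_{b,j}2^b\,\mathrm{AND}(y_{b,j}).$$
Let $E$ be the event that two given queries of degree $r$ disagree at $y$. Then for every integer $a$,
$$\Pr[\,E\text{ and }\phi(y)=a\,]\le2^{-B}\Pr[E]+(qBk)^{O(1)}e^{-2q/4^k}.$$

*Proof.* A threshold function of $D$ Boolean variables has integer weights of magnitude $2^{O(D\log D)}$ [11]. Apply this with the monomials of degree at most $r$ as the variables. Each query becomes $[p(y)\ge0]$, where $p$ is an integer polynomial of degree at most $r$, $|p|<P$, and $\log P\le(qBk)^{O(1)}$.

On the integers modulo $2P$, consider the function equal to $1$ on $\{0,\dots,P-1\}$ and to $-1$ elsewhere. Its Fourier coefficients have absolute values summing to $O(\log P)$. Apply this to both queries in
$$1_E=\tfrac12\big(1-(2Q-1)(2Q'-1)\big).$$
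We find that $1_E$ is a linear combination of functions $e^{ig(y)}$, where each $g$ is a real polynomial of degree at most $r$. The absolute values of the coefficients sum to at most $(qBk)^{O(1)}$.

Next, $[\phi=a]\le2^{-B}\sum_{\xi=0}^{2^B-1}e^{2\pi i\xi(\phi-a)/2^B}$. The term $\xi=0$ contributes $2^{-B}\Pr[E]$. So it suffices to show, for $0<\xi<2^B$ and $G=g+2\pi\xi\phi/2^B$, that
$$|\mathbf E\,e^{iG}|\le e^{-2q/4^k}. \tag{3}$$

Split $y$ into parts $Y_1,\dots,Y_k$, where $Y_l$ holds the $l$-th bit of every string. Take two independent copies $Y_l^0,Y_l^1$ of each part. Applying Cauchy–Schwarz once for each part gives
$$|\mathbf E\,e^{iG}|^{2^k}\le\mathbf E\exp\Big(i\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}\,G(Y_1^{\omega_1},\dots,Y_k^{\omega_k})\Big).$$
Every monomial of $g$ misses some part, so $g$ cancels in the alternating sum. Each AND becomes a product of $k$ differences of independent bits. This product takes each of the values $\pm1$ with probability $2^{-k-1}$ and is 0 otherwise. The right side therefore equals
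$$\prod_{b=0}^{B-1}\Big(1-2^{-k}\big(1-\cos(2\pi\xi2^{b-B})\big)\Big)^q.$$
All factors lie in $[0,1]$, and $\xi2^{b-B}\equiv1/2\pmod1$ for some $b$. The product is thus at most $(1-2^{1-k})^q$, which proves (3). □

**Proof of Theorem 3.** For a large integer $\beta$ and $1\le t\le d+1$, put
$$k=\lfloor\log_4\beta\rfloor,\qquad q=\beta^3,\qquad B_t=(d+1-t)\beta+\lceil\sqrt\beta\,\rceil,\qquad M_t=q2^{B_t},$$
and let $N=4M_1$.

*(a)* The counting circuit is a tree. For each $t<h(v)$, gate $v$ has its own $qB_t$ children of level $t$. Their outputs $z_{b,j}$, for $0\le b<B_t$ and $1\le j\le q$, define the hint
$$\theta_{v,t}=2\sum_{b,j}2^bz_{b,j}<2M_t.$$
By induction, the subtree of a gate of level $h$ has at most $(1+qB_1)^{h-1}$ gates. Hence $|V|=O(\beta^{4d+4})$, and all weights are at most $N$.

Given $n$, take the largest $\beta$ with $N|V|\le n$. Then
$$n=2^{d\beta+O(\sqrt\beta)}. \tag{4}$$
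Let $f_n$ be the function computed by this circuit. We use the planted distribution, with any leftover variables set to 0.

*(b)* By Lemmas 1 and 4, it suffices to consider procedures of width $S\le n^{1/(2d)-\epsilon/2}$ and constant degree $r$. For large $n$ we have $k>r$.

To bound $\eta_t$, fix $\mathcal F_{t-1}$ and a query $Q$. Pass from $X$ to $X^{(t)}$ one block at a time, in a fixed order, and consider the step that changes block $v$. Let $y$ be the seeds of the level-$t$ children of $v$. Condition on all other seeds and on all orderings except that of $X_v$.

Because the circuit is a tree, $y$ affects the input in only two ways. Its bits appear at fixed positions of the children's blocks, and run $t$ of block $v$ has length $2\phi(y)$, with $\phi$ as in Lemma 6 for $B=B_t$. So $Q$ restricts to a query $Q(y,A)$ of degree $r$, where $A$ is the part of $X_v$ outside its first $t-1$ runs. This part has at least $N-2\sum_{t'<t}M_{t'}\ge4M_t$ positions. Its ordering is uniform and independent of $y$.

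The step erases a number $\Delta$ of ones that is fixed by the conditioning. For $t=d+1$ we have $\Delta\le1$. For $t\le d$ we have
$$\Delta\le k+2\sum_{t'>t}M_{t'}\le5\cdot2^{-\beta}M_t.$$
We may assume $\Delta\ge1$. Given $y$ and run $t$, the erased ones form a uniformly random set of $\Delta$ remaining positions. So, in the notation of Lemma 5, the step changes the answer with probability
$$\sum_{a=0}^{M_t-1}\Pr\big[\,\phi(y)=a\text{ and }Q(y,A_{2a})\ne Q(y,A_{2a+\Delta})\,\big].$$

Apply Lemma 6 for each fixed ordering. Since $4^k\le\beta$, this sum is at most
$$2^{-B_t}\sum_{a=0}^{M_t-1}\Pr\big[\,Q(y,A_{2a})\ne Q(y,A_{2a+\Delta})\,\big]+M_t\,\beta^{O(1)}e^{-2\beta^2}.$$
The position on the chain no longer depends on $y$, so we can apply Lemma 5 for each fixed $y$. Since $2^{-B_t}=q/M_t$ and $M_t=2^{O(\beta)}$, the whole expression is at most $\beta^{O(1)}\sqrt{\Delta/M_t}$.

Summing over the at most $|V|$ steps gives
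$$\eta_t\le\beta^{O(1)}2^{-\beta/2}\quad(t\le d),\qquad \eta_{d+1}\le\beta^{O(1)}2^{-\sqrt\beta/2}.$$
By (4), $S\le2^{\beta/2-\epsilon d\beta/2+O(\sqrt\beta)}$. Lemma 2 now bounds the success probability by $1/2+o(1)$.

*(c)* All hints are even, so on planted inputs $f_n(X)=y_o$ is the parity of $|X_o|$. Let $u$ be the number of ones in the first half of $X_o$ minus the number in the second half. It has the same parity as $|X_o|$. The bits $x_1,\dots,x_N$ of this block are exchangeable, so
$$\mathbf E\,u^2=N(\mathbf E\,x_1-\mathbf E\,x_1x_2)\le N.$$
Thus $|u|\le10\sqrt N$ with probability at least $0.99$.

We finish by telescoping, as in [16]. Let $g$ be the least even integer with $g^d>10\sqrt N$, and put $u_0=u+g^d$. For $t=1,\dots,d$, layer $t$ consists of the $g-1$ gates appearing in
$$u_t=u_{t-1}-2g^{d-t}\sum_{j=1}^{g-1}\big[\,u_{t-1}\ge2jg^{d-t}\,\big].$$
Each $u_t$ is affine in the inputs and the gates of the first $t$ layers. If $|u|\le10\sqrt N$, then $0\le u_t<2g^{d-t}$ and $u_t\equiv u\pmod2$ for all $t$. The output gate $[u_d\ge1]$ is then correct. The size is $d(g-1)+1=O(n^{1/(2d)})$. □

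**Remark 3** In the circuit of part (a), each hidden gate $[F\ge0]$ can be replaced by the sigmoid $1/(1+e^{-\lambda(F+1/2)})$ with $\lambda=20\ln n$. By induction, each hidden output changes by at most $n^{-5}$ and each argument by at most $1/4$. Adding $1/2$ to the argument of the output element gives separation $1/4$. Theorem 3 is therefore also a hierarchy theorem within the sigmoidal networks of [16]: at every depth, one more layer can reduce the size from $n^{\Omega(1)}$ to $\log^{O(1)}n$. □

# References

[1] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. System Sci.*, 45, 1992.

[2] R. Chen, R. Santhanam, and S. Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. *Theory of Computing*, 14, 2018.

[3] K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 135, 2006.

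[4] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.*, 46, 1993.

[5] J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1, 1991.

[6] R. Impagliazzo, R. Paturi, and M. Saks. Size-depth tradeoffs for threshold circuits. *SIAM J. Comput.*, 26, 1997.

[7] D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23, 2014.

[8] N. Krishnan and E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

[9] J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

[10] W. Maass, G. Schnitger, and E. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. *IEEE Symp. Found. Comp. Sci.*, 1991.

[11] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

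[12] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 47, 1988.

[13] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[14] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 6, 1961.

[15] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[16] K.-Y. Siu, V. Roychowdhury, and T. Kailath. Computing with almost optimal size neural networks. *Advances in Neural Information Processing Systems 5*, 1992.

[17] M. Telgarsky. Benefits of depth in neural networks. *Conference on Learning Theory*, 2016.

[18] G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *Advances in Neural Information Processing Systems 33*, 2020.

[19] E. Viola and A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. *Theory of Computing*, 4, 2008.
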